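# Scheduling Parallelizable Job Classes at Every Load: A Constant-Factor Guarantee up to Polylogarithmically Many Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler for parallelizable jobs must favor short jobs, limit the capacity lost to parallelization, and keep enough flexible work to occupy its servers. Optimal policies are known for special cases and for limits in which the job classes stay fixed. This paper gives a guarantee for each individual system.

We consider $k$ servers and $\ell$ Poisson classes of malleable jobs at any load $\rho<1$. Each class has its own concave speedup function and its own known size distribution, with a finite moment of some order $1+\eta$. Individual sizes are unknown. We construct a policy whose mean number of jobs is at most $C\cdot\mathrm{OPT}+C\ell L^3$. Here $C$ is universal and, for fixed $\eta$, $L$ is logarithmic in $k$, $\ell$, $1/(1-\rho)$ and the variability of job sizes.

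An explicit program determines OPT to the same accuracy. It identifies a cost that the standard lower bounds miss: work must be held in reserve against rare shortages of arrivals. Already for two exponential classes, OPT can exceed both standard bounds by a factor of $\Theta(\sqrt{\log k})$, while both strict priority rules lose a polynomial factor.

## 1 Introduction

Database queries, analytics pipelines and training jobs can all be spread over several servers, but they benefit to very different degrees. They also differ in size by orders of magnitude. A cluster must keep deciding which jobs to run and how widely to run them.

Berg, Moseley, Wang and Harchol-Balter [5] study this decision when sizes are exponential and a class-$j$ job scales perfectly up to $c_j$ servers. They prove that Least-Parallelizable-First (LPF) is asymptotically optimal in lighter scaling regimes. In very heavy regimes, Shortest-Expected-Remaining-Processing-Time (SERPT) is. They close with two open directions: general size distributions and sublinear speedups. We treat both at once, without a scaling regime, and aim for approximate optimality with universal constants.

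### 1.1 High-level problem statement

Jobs arrive over time to $k$ servers. The class of a job determines its speedup function and its size distribution. The scheduler knows these and the arrival rates, but it learns a job's size only when the job finishes. Jobs are *malleable*: their allocations can change at any time at no cost. The objective is mean response time or, equivalently, the mean number of jobs in the system.

*Which features of a workload determine the optimal mean response time, and how can a scheduler come close to it?*

### 1.2 Prior Work

Exactly optimal policies are known for exponential sizes with one speedup function [3]. They are also known for one sequential and one fully parallel exponential class, when the sequential jobs are no larger on average [4]. For many classes, [5] shows that SERPT holds at most $k\ell$ more jobs than an optimally scheduled server of speed $k$. This bound is informative when the optimum is at least of order $k$.

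Li, Harchol-Balter and Berg [13] allow several concave speedup functions and general sizes. They obtain optimal policies in the mean-field limit, where the load and the classes are fixed. Their benchmark is the fixed-width relaxation of [12], which we use to choose base widths.

For jobs that use one server each, SRPT and the Gittins policy are optimal in heavy traffic under moment conditions [10, 16]. The Gittins bound has an additive gap of order $k\log\frac1{1-\rho}$ jobs. Heavy-traffic optimality has also been proved for a class of generalized switches [18]. These analyses compare against a pooled single server. The other standard lower bound is the mean service time. Wang and Grosof [17] improve on both bounds for the M/G/$k$. For adversarial arrivals, guarantees generally use faster servers or grow with the instance [9, 11].

We borrow three further ideas.

- Integrating work against $dx/x^2$ to count jobs comes from [16].
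- Safety stocks that prevent idleness are a classical tool of heavy-traffic control [2, 14].
- Steering a buffer by the sign of its deviation appears in work on energy–delay trade-offs [6, 15].

To our knowledge, no earlier result determines the optimum for heterogeneous parallelizable jobs, uniformly over workloads and loads, to within a constant factor and a polylogarithmic number of jobs per class.

### 1.3 The Trade-off

Suppose that most of the load comes from short, fully parallel jobs of size about 1, and the rest from long sequential jobs. At high load the servers can rarely be idle. Yet from time to time there is a *drought*, a stretch in which few short jobs arrive.

During a drought, $n$ long jobs can occupy only $n$ servers. The other servers must draw on a backlog of short jobs. Intuitively, a backlog of $b$ short jobs runs out with probability $e^{-\Theta(bn/k)}$. Making this polynomially small requires $bn\gtrsim k\log k$, and so $b+n\gtrsim\sqrt{k\log k}$. The scheduler must therefore hold back jobs of both kinds on purpose.

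In general, droughts occur at every size scale and every level of rarity. Wide jobs that seldom arrive can cover rare droughts but not frequent ones. Running a job inefficiently is affordable only in rare droughts. Our program accounts for all of these options.

### 1.4 Contributions

All results assume the model of Section 2.

- We give a program whose value equals the optimal mean number of jobs, up to a universal factor and an additive $O(\ell L^3)$ (Theorem 1). It is convex once a single scalar is fixed.
- We prove a lower bound for all policies by exposing the policy to a drought of growing severity (Theorem 2).
- We construct a policy, RESERVE, that matches this bound to the same accuracy without knowing job sizes (Theorem 5).
- For jobs with parallelizability levels, we show that the standard lower bounds are accurate to a factor $O\big(\sqrt{\log\frac{2}{1-\rho}}\big)$, up to the additive term. This factor is attained (Theorems 12 and 13).

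The guarantee is purely multiplicative when the optimum is at least $\ell L^3$ jobs. We do not prove a constant factor below that level. The constants are large, and we have not tried to optimize them.

## 2 Model

There are $k$ unit-speed servers and $\ell$ independent job classes. Class-$j$ jobs arrive in a Poisson process of rate $\lambda^{(j)}$ and have i.i.d. sizes $S^{(j)}>0$. A class-$j$ job given $m\in[0,k]$ servers is served at rate $s_j(m)$. We call $m$ its *width*. Fractional widths represent time sharing.

Each $s_j$ is concave and nondecreasing, with $s_j(m)=m$ for $m\le1$. The speedups of [5] are $s_j(m)=\min(m,c_j)$.

Let $\lambda=\sum_j\lambda^{(j)}$, and let $S$ be the size of a random arrival. Put $\varrho_j=\lambda^{(j)}\mathbb E[S^{(j)}]$. We assume that $\rho=\sum_j\varrho_j/k<1$, and that $\|S\|_{1+\eta}=\mathbb E[S^{1+\eta}]^{1/(1+\eta)}$ is finite for some $\eta\in(0,1]$.

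### Scheduling policies

A policy may use the model parameters, private randomness and the observed history. It sees the class and attained service of each job. The system starts empty and holds $N(t)$ jobs at time $t$. Define

$$N^\pi=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[N(s)]\,ds,\qquad N^{\rm OPT}=\inf_\pi N^\pi .$$

In line with Little's law, the mean response time of $\pi$ is $N^\pi/\lambda$.

### The logarithmic parameter

Set

$$\Gamma=\frac{2k\ell}{\eta(1-\rho)}\cdot\frac{\|S\|_{1+\eta}}{\mathbb E[S]},\qquad L=\frac{C_0\ln\Gamma}{\eta^2},\qquad H=\frac{e^{\eta L}}{\lambda}.$$

The universal constant $C_0\ge4$ is fixed in Appendix B. The letter $C$ denotes other universal constants, none of which depends on $C_0$. Note that $L\ge\max(1/\eta,\log_2\Gamma)$ and

$$(\lambda H)^{-\eta/(1+\eta)}\le\Gamma^{-C_0/2}.\tag{1}$$

## 3 Characterizing the Optimal Mean Response Time

We measure work in server time, cut each job into stages, and then state the program.

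### Base widths

Choose a *base width* $w_j\in(0,k]$ for each class, and put $\beta_j=w_j/s_j(w_j)\in[1,k]$. We multiply all class-$j$ work by $\beta_j$. In these units the speed at width $m$ is $f_j(m)=\beta_js_j(m)$, so $f_j(w_j)=w_j$. The spare capacity is

$$\varepsilon=k-\sum_j\beta_j\varrho_j .$$

A job at width $m$ *wastes* $(m-f_j(m))^+$ servers, which is zero for $m\le w_j$. Its top speed under a waste allowance $y\ge0$ is

$$F_j(y)=\max\{f_j(m):0\le m\le k,\ m-f_j(m)\le y\}.$$

This function is continuous, concave and nondecreasing, and $F_j(0)\ge w_j$.

### Stages

For a class with rescaled size $\hat S=\beta_jS^{(j)}$, let $a_0=0$. As long as $\Pr(\hat S>a_{g-1})>0$, let

$$a_g=\min\{a:\Pr(\hat S>a)\le\tfrac12\Pr(\hat S>a_{g-1})\}.$$

A job is in *stage* $i=(j,g)$ while its attained service lies in $[a_{g-1},a_g)$. We use the following notation.

- $x_i=a_g-a_{g-1}$ is the length of the stage.
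- $\lambda_i$ is the arrival rate of jobs that will enter it.
- $S_i$ is the work that a random arrival needs in it, possibly zero.
- $r_i=\lambda\mathbb E[S_i]$ is its load.
- $i^-$ is the preceding stage of the same class, if there is one.

We write $w_i,f_i,F_i$ for the quantities of the class that contains stage $i$. For a set $\mathcal T$ of stages, $S_{\mathcal T}=\sum_{i\in\mathcal T}S_i$.

Since $\Pr(\hat S\ge a_g)\ge\frac12\Pr(\hat S>a_{g-1})$, stages have three properties.

- **(S1)** $S_i\le x_i$, and a job entering stage $i$ has $S_i\ge x_i/2$ with probability at least $1/2$. Hence $\lambda_ix_i/4\le r_i\le\lambda_ix_i$.
- **(S2)** $\lambda_i\le\lambda_{i^-}/2$.
- **(S3)** Given the observed history, a job in the system has unfinished work in at most 3 stages in expectation.

For (S3), a job in stage $g$ reaches stage $g+h$ with probability at most $2^{1-h}$.

Call a stage *late* if $\lambda_i<1/H$. Jobs that reach a late stage arrive at rate at most $\ell/H$. By Hölder's inequality and (1), late stages have total load at most

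$$k\lambda\|S\|_{1+\eta}\Big(\frac{\ell}{\lambda H}\Big)^{\eta/(1+\eta)}\le1-\rho.\tag{2}$$

From now on, "stage" excludes late stages unless we say otherwise. Each class has at most $3L$ stages. Number all stages $1,\dots,d$ so that $x_1\ge\dots\ge x_d$, and put

$$\sigma_i=\varepsilon+r_1+\dots+r_i\le k.$$

### The program

A *design* consists of:

- base widths with $\varepsilon\ge1-\rho$;
- job counts $n_i\ge r_i/w_i$;
- waste budgets $\omega_i\ge0$ with $\sum_i\omega_i\le\varepsilon$.

For integers $p\ge0$, define

$$\kappa_i(p)=\min\Big\{2^pr_i,\ n_iF_i\Big(\frac{2^p\omega_i}{n_i}\Big)\Big\},\qquad\kappa(x,p)=2^p\varepsilon+\sum_{i:x_i>x}\kappa_i(p).$$

Think of $\kappa_i(p)$ as the capacity that stage $i$ can absorb during an event of probability $2^{-p}$. It is limited by the stage's supply of work and by the speed of its $n_i$ jobs. It is nondecreasing in $p$, and $\kappa_i(0)=r_i$.

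Let $V(x)=\sum_{i:x_i\le x}r_ix_i$. This measures the variance of the work arriving to stages of length at most $x$. The *value* of a design is

$$\boxed{\ \Psi=\sum_in_i+\sum_{p\ge0}\int_0^\infty\frac{V(x)}{\kappa(x,p)}\,\frac{dx}{x^2}\ }\tag{3}$$

The first sum pays for jobs in service. The term $p=0$ resembles the cost of a single-server priority queue. The terms $p\ge1$ pay for reserves against ever rarer droughts. Let $\Psi^*$ be the infimum of $\Psi$ over designs.

**Theorem 1.** *There is a universal constant $C$ such that every system of Section 2 satisfies*

$$\Psi^*\le C\,(N^{\rm OPT}+L^2)\qquad\text{and}\qquad N^{\rm OPT}\le C\,(\Psi^*+\ell L^3).$$

*Moreover, RESERVE, built from any design with $\Psi\le2\Psi^*$, satisfies*

$$N^{\rm RESERVE}\le C\,N^{\rm OPT}+C\ell L^3 .$$

*Proof.* The design $w_j=1$, $n_i=r_i$, $\omega_i=0$ has value at most $k+2/(1-\rho)\le2\Gamma$. So a design with $\Psi\le2\Psi^*$ has $\Psi\le4\Gamma$. The claims now follow from Theorems 2 and 5 below. ∎

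In units of response time, the additive term is $C\ell L^3\,\mathbb E[S]/(k\rho)$.

For fixed widths, each $\kappa_i(p)$ is concave in $(n_i,\omega_i)$, so minimizing (3) is a convex program. Theorem 2 shows that a one-parameter family of widths suffices.

## 4 A Lower Bound for All Policies

Let $N_\infty=\sum_j\varrho_j/s_j(k)$. For $\nu\ge N_\infty$, define

$$\Phi(\nu)=\min\Big\{\sum_j\frac{\varrho_jw_j}{s_j(w_j)}:\ \sum_j\frac{\varrho_j}{s_j(w_j)}=\nu\Big\},$$

and let $w(\nu)$ be a minimizer. This is the relaxation of [12] with objective and constraint exchanged.

**Theorem 2.** *Let $\pi$ be any policy with $N^\pi<\infty$, and let $2N^\pi+1\le\nu\le4N^\pi+2$. Then some design with base widths $w(\nu)$ has $\Psi\le C(N^\pi+L^2)$. In particular, $\nu$ can be taken to be a power of two.*

We read the design off the long-run averages of $\pi$. Lemma 3 shows that $\pi$ loses little capacity relative to $w(\nu)$. Lemma 4 shows that a policy that loses so little must keep a large stock of work in short stages.

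Write $N=N^\pi$, and choose times $\tau_h\to\infty$ with $\mathbb E[N(\tau_h)]\le N+1$. For a process $Y$, let

$$\overline Y=\lim_h\frac1{\tau_h}\int_0^{\tau_h}\mathbb E[Y(t)]\,dt.$$

We pass to a subsequence along which the finitely many limits used below exist.

For every $y$, the unfinished work at time $\tau_h$ is at most $yN(\tau_h)$ plus the total size of all arrivals larger than $y$. Its mean is therefore $o(\tau_h)$. So each class and each stage is served, on average, at the rate at which its work arrives.

Let $D(t)$ be the number of servers that are idle or wasted at time $t$.

**Lemma 3.** *With base widths $w(\nu)$, we have $\varepsilon\ge1-\rho$ and $\overline D\le2\varepsilon$.*

*Proof.* Let $m_j(v)$ be the least width at which $s_j$ equals $v$. It is convex and vanishes at 0. Thus $\Phi_j(u)=u\,m_j(\varrho_j/u)$ is convex and nonincreasing, and

$$\Phi(\nu)=\min\Big\{\sum_j\Phi_j(\nu_j):\sum_j\nu_j=\nu\Big\}.$$

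Hence $\Phi$ is convex and nonincreasing, and it equals $k\rho$ on $[k,\infty)$.

By Jensen's inequality, a policy that holds $u$ class-$j$ jobs on average gives them at least $\Phi_j(u)$ servers on average. So $\Phi(N)\le k$. The concave function $k-\Phi$ is therefore nonnegative at $N$, and it equals $k(1-\rho)$ at $N+k$. This gives

$$\varepsilon=k-\Phi(\nu)\ge k-\Phi(N+1)\ge1-\rho.$$

Let $-\psi\le0$ be a subgradient of $\Phi$ at $\nu$. Then

$$\psi N\le\psi(\nu-N)\le\Phi(N)-\Phi(\nu)\le\varepsilon.$$

Changing one coordinate of the minimizer from $\nu_j$ to $u$ shows that

$$\Phi_j(u)\ge\Phi_j(\nu_j)-\psi(u-\nu_j)\ge\beta_j\varrho_j-\psi u.$$

Take $u=\varrho_j/s_j(m)$ and divide by $u$. We get $f_j(m)-m\le\psi$ for every $m$.

Finally, $D=k-\sum f_j(m)+\sum(f_j(m)-m)^+$, where both sums run over the jobs present. Hence $\overline D\le\varepsilon+\psi N\le2\varepsilon$. ∎

Let $J_i(t)$ count the jobs with unfinished stage-$i$ work, including those that have not yet reached stage $i$. Let $D_i(t)$ be the waste of the jobs currently in stage $i$. Our design is

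$$n_i=\overline{J_i}+r_i/w_i,\qquad\omega_i=\overline{D_i}/2 .$$

It is feasible by Lemma 3. By (S3),

$$\sum_in_i\le3N+\nu\le7N+2.\tag{4}$$

Fix $x>0$. Put $\mathcal T=\{i:x_i\le x\}$ and $\gamma_p=120\,\kappa(x,p)$. If $\gamma_p<\lambda\mathbb E[S_{\mathcal T}]$, let $b_p>0$ solve

$$\lambda\,\mathbb E\big[S_{\mathcal T}\min(S_{\mathcal T}/b_p,1)\big]=\gamma_p.\tag{5}$$

Otherwise let $b_p=0$. The indices with $b_p>0$ form a finite initial segment.

**Lemma 4.** $\ \sum_pb_p\le12\sum_{i\in\mathcal T}n_ix_i$.

*Proof.* **The drought.** Starting at a time $t_0$, lay out consecutive periods $p=0,1,\dots$ of lengths $b_p/(3\gamma_p)$. Let $\mathbb Q$ be the law of the system under $\pi$ when each arrival in period $p$ is deleted with probability $\phi_p=\min(S_{\mathcal T}/b_p,1)$.

Use the filtration that contains the policy's randomness and all past arrivals with their true sizes. The likelihood ratio of $\mathbb Q$ is

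$$Z_t=\exp\Big(\int_{t_0}^t\lambda\mathbb E[\phi_{p(s)}]\,ds\Big)\prod_{\text{arrivals in }(t_0,t]}(1-\phi),$$

where $p(s)$ is the period containing $s$, and $\phi$ is the arrival's deletion probability. The Poisson exponential formula gives

$$\mathbb E[Z_t^2]=\exp\int_{t_0}^t\lambda\mathbb E[\phi_{p(s)}^2]\,ds.$$

By (5), $\lambda\mathbb E[\phi_p^2]\le\gamma_p/b_p$. So $\mathbb E_{\mathbb Q}[Z_t]=\mathbb E[Z_t^2]\le e^{(p+1)/3}$ through the end of period $p$.

Let $t^*$ be the first time at which $Z_t\ge10\cdot2^{p(t)}$, or the end of the drought if there is no such time. Since $Z^2$ is a submartingale under the original law, $Z$ is a submartingale under $\mathbb Q$. By Doob's inequality, the $\mathbb Q$-probability of stopping early is at most

$$\sum_{p\ge0}\frac{e^{(p+1)/3}}{10\cdot2^p}<\frac12.\tag{6}$$

For $t$ in period $p$ and any adapted $Y\ge0$, we also have

$$\mathbb E_{\mathbb Q}[Y(t);\,t<t^*]\le10\cdot2^p\,\mathbb E[Y(t)].\tag{7}$$

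**Work balance.** Call the jobs present at $t_0$ *old*. Let $u(t)$ be the rate at which old jobs are served in stages outside $\mathcal T$, including late stages. The work done during $[t_0,t^*]$ is at least $\int(k-D)\,dt$. It is at most

$$\sum_{i\in\mathcal T}J_i(t_0)x_i+\int u\,dt+(\text{work that arrives in }(t_0,t^*]).$$

Under $\mathbb Q$, work arrives in period $p$ at mean rate at most $k-\gamma_p$. The two laws agree up to time $t_0$. So optional stopping gives

$$\sum_{i\in\mathcal T}\mathbb E[J_i(t_0)]\,x_i\ \ge\ \mathbb E_{\mathbb Q}\int_{t_0}^{t^*}\big(\gamma_{p(t)}-D(t)-u(t)\big)\,dt.\tag{8}$$

**Bounding the absorption.** Take $t_0$ uniform on $[0,\tau_h]$ and let $h\to\infty$. Service and waste rates are bounded, so shifting them by a fixed offset $t-t_0$ does not change their limiting averages.

Fix an offset in period $p$ and restrict to $\{t<t^*\}$. By (7), Lemma 3 and (2), the limiting $\mathbb Q$-expectations are at most:

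- $20\cdot2^p\varepsilon$ for $D$;
- $10\cdot2^p\varepsilon$ for service in late stages;
- $10\cdot2^pr_i$ for service in a stage $i\notin\mathcal T$.

There is a second bound for stage $i$. At most $J_i(t_0)$ old jobs are in that stage at time $t$. The function $G(n,y)=nF_i(y/n)$ is concave and nondecreasing in both arguments. So these jobs have total speed at most $G(J_i(t_0),D_i(t))$. By Jensen's inequality and (7), their limiting contribution is at most

$$G(n_i,\,20\cdot2^p\omega_i)\le20\,G(n_i,2^p\omega_i).$$

Altogether, $D+u$ contributes at most $30\kappa(x,p)=\gamma_p/4$. By (6) and (8),

$$\sum_{i\in\mathcal T}n_ix_i\ge\sum_p\frac{b_p}{3\gamma_p}\Big(\frac{\gamma_p}2-\frac{\gamma_p}4\Big)=\frac1{12}\sum_pb_p.\qquad∎$$

*Proof of Theorem 2.* By (5) and (S1),

$$\gamma_p\ge\frac18\sum_{i\in\mathcal T}r_i\min(x_i/b_p,1),$$

where the minimum is read as 1 if $b_p=0$.

So the stages of $\mathcal T$ with $x_i\le b_p$ contribute at most $8\gamma_pb_p$ to $V(x)$. The other stages of $\mathcal T$ have total load at most $8\gamma_p$, so each of them has $\sigma_i\le961\,\kappa(x,p)$. Since also $\kappa(x,p)\ge2^p\varepsilon$,

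$$\frac{V(x)}{\kappa(x,p)}\le960\,b_p+961\sum_{i:x_i\le x}\frac{r_ix_i}{\max(\sigma_i,2^p\varepsilon)}.$$

Sum over $p$, apply Lemma 4, and integrate against $dx/x^2$. This gives

$$\Psi\le C\sum_in_i+C\Big(3+\log_2\frac k\varepsilon\Big)\sum_i\frac{r_i}{\sigma_i}.$$

Now $\sum_ir_i/\sigma_i\le\ln(k/\varepsilon)$ and $k/\varepsilon\le\Gamma$. The theorem follows from (4). ∎

## 5 The RESERVE Policy

**Theorem 5.** *For every design with $\Psi\le4\Gamma$, the policy defined below satisfies*

$$N^{\rm RESERVE}\le C(\Psi+\ell L^3).$$

RESERVE runs each stage behind its arrivals by a controlled time lag. It absorbs fluctuations in the arriving work by varying these lags.

The fluctuations are first split into components, one for each dyadic speed. A surplus in a component is stored by increasing a lag. A deficit is covered from reserves arranged in layers. Layer $p$ is needed with probability exponentially small in $p$, so it can be refilled slowly and can use the capacities $\kappa_i(p)$.

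We first define the policy. Lemma 6 then relates its parameters to $\Psi$, and Lemmas 7 and 8 bound the lags. Lemmas 9 and 10 show that the servers, jobs and information it needs are available.

### Parameters

Let $\zeta=1/200$. Represent the spare capacity by a dummy stage 0, with $r_0=\varepsilon$ and $\kappa_0(p)=2^p\varepsilon$.

**Slices.** The speeds are $z_a=2^a\varepsilon/3$ for $0\le a\le\bar a$. Here $\bar a$ is the largest nonnegative integer with $6z_{\bar a}\le\sigma_d$, or 0 if there is none. Thus $3z_{\bar a}\le\sigma_d<12z_{\bar a}$ and $\bar a\le L$.

For each $p$, lay intervals of lengths $\kappa_0(p),\dots,\kappa_d(p)$ end to end from the origin. Let $y_{a,p,i}$ be the length of the overlap of interval $i$ with the *slice* $[z_a,3z_a]$. A point lies in at most two slices, so

$$\sum_{i\ge0}y_{a,p,i}=2z_a,\qquad y_{a,p,i}\le\kappa_i(p),\qquad\sum_ay_{a,p,i}\le2\kappa_i(p).\tag{9}$$

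**Stocks.** Let $\mathcal T_a=\{i\ge1:\sigma_i\ge3z_a\}$, so that $\mathcal T_0$ contains every stage. Let $V_a=\sum_{i\in\mathcal T_a}r_ix_i$ and $\chi_a=\max_{i\in\mathcal T_a}x_i$. Define

$$\theta_a=\frac{400V_a}{\zeta z_a}+24L\chi_a,\qquad\Theta_i=\sum_{a,p}\frac{y_{a,p,i}}{z_a}\,\theta_a\quad(i\ge1),$$

$$\varphi_{a,p}=\frac{2^{p+1}}{z_a}\sum_{i\ge1}\frac{y_{a,p,i}}{\kappa_i(p)}\,\omega_i .$$

Here $\theta_a$ is the thickness of a layer, and $\Theta_i$ is the reserve held in stage $i$. The coefficient $\varphi_{a,p}$ bounds the waste per unit of work withdrawn. If it is nonzero, then $2^p\varepsilon<3z_a$. Hence $\varphi_{a,p}\le6$.

**Time scales.** With $q_{i^-}=0$ for the first stage of a class, set

$$q_i=n_i+\frac{\Theta_i}{x_i}+2\cdot10^6L^2+\frac23q_{i^-},\qquad t_i=\frac{q_i}{\lambda_i},\qquad\Delta_i=1600Lt_i.$$

By (S1) and (S2),

$$t_{i^-}\le\tfrac34t_i,\qquad\Theta_i\le q_ix_i\le4r_it_i.\tag{10}$$

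### The plan

Time is divided into *epochs* of length $H$. Each epoch has its own plan, which involves only that epoch's arrivals. We describe the epoch $[0,H]$. All derivatives are understood almost everywhere.

**Step 1: observe the fluctuations late.** Let $A_i(t)=r_it+\xi_i(t)$ be the total stage-$i$ work of the arrivals in $[0,t]$. For $t<0$, use the same formula with $\xi_i(t)=0$. Sizes are not known on arrival, so the plan uses the delayed average

$$\tilde\xi_i(t)=\frac1{\Delta_i}\int_{t-2\Delta_i}^{t-\Delta_i}\xi_i(s)\,ds .$$

**Step 2: split them by speed.** Let $X_a=\sum_{i\in\mathcal T_a}\tilde\xi_i-Y_a$, where $Y_a$ is continuous and piecewise linear with $Y_a(0)=0$. At each multiple of $\theta_a/(8\zeta z_a)$, the slope of $Y_a$ is reset. It becomes $\zeta z_a$ if $X_a>0$, and $-\zeta z_a$ otherwise.

With $X_{\bar a+1}=0$, the components are $B_a=X_a-X_{a+1}$. They sum to $X_0$.

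**Step 3: cover deficits from reserves.** The *debt* of component $a$ to layer $p$ is

$$R_{a,p}(t)=\max_{0\le s\le t}\Big[\min\big\{(-B_a(s)-p\theta_a)^+,\ \theta_a\big\}-4^{-p}\zeta z_a(t-s)\Big].$$

It lies in $[0,\theta_a]$ and falls at rate at most $4^{-p}\zeta z_a$. At time $t$, only the layer $p_a=\lfloor(-B_a(t))^+/\theta_a\rfloor$ can be rising, and it rises at rate at most $|\dot B_a|$.

New debt is charged to stages as follows. For $a=0,1,\dots$ in turn, choose numbers $\hat y_{a,i}(t)$, $i\ge0$, that sum to $z_a$ and are proportional to

$$\Big(y_{a,p_a,i}-\sum_{a'<a}\hat y_{a',i}\Big)^+.$$

These positive parts sum to at least $2z_a-\sum_{a'<a}z_{a'}\ge z_a$. Therefore

$$\hat y_{a,i}>0\ \Longrightarrow\ \sum_{a'\le a}\hat y_{a',i}\le y_{a,p_a,i}\le\kappa_i(p_a).\tag{11}$$

A fraction $\hat y_{a,i}/z_a$ of the new debt of component $a$ is labeled $i$. Each layer repays its debt in first-in, first-out order. Let $R_i(t)$ be the total outstanding debt labeled $i$.

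Any portion of layer $(a,p)$ carries label $i$ in proportion at most $y_{a,p,i}/z_a$. Hence $R_i\le\Theta_i$ for $i\ge1$. By (9), for every $i\ge0$, debt labeled $i$ is repaid at rate at most

$$\zeta\sum_{a,p}4^{-p}y_{a,p,i}\le4\zeta r_i.\tag{12}$$

**Step 4: convert to lags.** The work stored for component $a$ is

$$M_a=B_a+\sum_p(1+\varphi_{a,p})R_{a,p}.$$

It is nonnegative because $\sum_pR_{a,p}\ge(-B_a)^+$. Spread it over the stages by setting

$$\mu_i=\frac1{r_i}\sum_a\frac{y_{a,0,i}}{2z_a}M_a\qquad(i\ge0).$$

A later stage of a class cannot run ahead of an earlier one. Within each class we therefore replace $\mu$ by its isotonic regression. Indexing the stages of that class in order,

$$\hat\mu_g=\max_{g'\le g}\ \min_{g''\ge g}\ \frac{\sum_{h=g'}^{g''}r_h\mu_h}{\sum_{h=g'}^{g''}r_h}.$$

This sequence is nondecreasing and has the same $r$-weighted sum as $\mu$ [1]. The formula shows that $0\le\hat\mu_g\le\max_{h\le g}\mu_h$. It also shows that $\mu\mapsto\hat\mu$ is 1-Lipschitz in the maximum norm.

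The *lag* and the *planned cumulative service* of stage $i\ge1$ are

$$\delta_i=160t_i+\hat\mu_i-\frac{R_i}{r_i},\qquad U_i(t)=r_i\big(t-\delta_i(t)\big)+\tilde\xi_i(t).$$

### The policy

While $U_i(t)<0$, RESERVE does not serve stage $i$. Afterwards it serves the $\lceil3n_i\rceil$ earliest-arrived jobs in stage $i$ at equal speeds, with total speed $\dot U_i(t)$. It uses the least width that gives this speed. Jobs in late stages wait.

RESERVE *halts* for the rest of the epoch if it cannot compute the plan from its observations, or cannot follow it on $k-\varepsilon/2$ servers.

At the end of each epoch, all its unfinished jobs move as one batch to a *cleanup queue*. This queue owns $(1-\rho)/2\le\varepsilon/2$ servers. It serves one job at a time and gives preemptive priority to newer batches.

### Analysis

**Lemma 6.** $\ \sum_iq_i\le C(\Psi+\ell L^3)$.

*Proof.* The recursion gives

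$$\sum_iq_i\le3\sum_i\big(n_i+\Theta_i/x_i+2\cdot10^6L^2\big),$$

and $d\le3\ell L$. It remains to bound $\sum_i\Theta_i/x_i$.

Let $x(a,p)$ be the least $x_i$ with $i\ge1$ and $y_{a,p,i}>0$, or $\infty$ if there is none. By (9),

$$\sum_i\frac{\Theta_i}{x_i}\le2\sum_{a,p}\frac{\theta_a}{x(a,p)}.$$

If $y_{a,p,i}>0$ with $i\ge1$, then $\kappa_0(p)+\dots+\kappa_{i-1}(p)<3z_a$. So $p<a$ and $\mathcal T_a\subseteq\{i,\dots,d\}$. Thus for every finite $x\ge x(a,p)$,

$$\chi_a\le x,\qquad V_a\le V(x),\qquad\kappa(x,p)<3z_a.$$

There are at most $L^2$ pairs with $p<a$. The terms $24L\chi_a$ therefore contribute at most $CL^3$. For the other terms,

$$\sum_{a,p}\frac{V_a}{z_a\,x(a,p)}=\sum_p\int_0^\infty\sum_{a:\,x(a,p)\le x}\frac{V_a}{z_a}\,\frac{dx}{x^2}\le\sum_p\int_0^\infty\frac{6V(x)}{\kappa(x,p)}\,\frac{dx}{x^2}\le6\Psi.\qquad∎$$

The plan is a function of the arrival times and true sizes alone, whether or not it is followed. Let $\mathcal G$ be the event that both of the following hold in the epoch.

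- **(G1)** For every stage $i$ and all $s\le s'\le\min(s+2\Delta_i,H)$, we have $|\xi_i(s')-\xi_i(s)|\le q_ix_i$. Also, at most $\lambda_i(s'-s)+q_i$ arrivals in $(s,s']$ have $S_i>0$.
- **(G2)** $|B_a(t)|\le10L\theta_a$ for all $a\ge1$ and $t\le H$.

The next lemma is proved in Appendix A.

**Lemma 7.**

1. *For all $a$, $t$ and $y\ge0$, $\ \Pr(|B_a(t)|>y\theta_a)\le90e^{-4y}$.*
2. *Under (G1), $|\dot{\tilde\xi}_i|\le\zeta r_i/2$ and $|\dot B_a|\le7\zeta z_a$.*
3. *$\Pr(\mathcal G^c)\le e^{-20L}$.*

**Lemma 8.** *For every stage $i\ge1$ and time $t$, we have $\mathbb E[\hat\mu_i(t);\mathcal G]\le Ct_i$. On $\mathcal G$, we have $\hat\mu_i\le160Lt_i$.*

*Proof.* If $R_{a,p}(t)>0$, then $B_a(s)<-p\theta_a$ at some time $s$ within $4^p\theta_a/(\zeta z_a)$ before $t$. On $\mathcal G$, Lemma 7(2) then forces $|B_a|>(p-1)\theta_a$ at one of $7\cdot4^p+1$ fixed grid points. By Lemma 7(1),

$$\mathbb E[R_{a,p}(t);\mathcal G]\le C\theta_a(4e^{-4})^p.$$

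Also $\mathbb E|B_a(t)|\le C\theta_a$. Hence $\mathbb E[M_a(t);\mathcal G]\le C\theta_a$, and so

$$\mathbb E[\mu_i(t);\mathcal G]\le C\Theta_i/r_i\le Ct_i.$$

Now $\hat\mu_i$ is at most the sum of $\mu$ over stage $i$ and its predecessors. Their time scales decrease geometrically by (10), which proves the first claim.

On $\mathcal G$, for $a\ge1$, we have $\sum_pR_{a,p}\le\max_s|B_a(s)|\le10L\theta_a$. So $M_a\le80L\theta_a$. Slice 0 lies entirely in the dummy stage. Therefore $\mu_i\le40L\Theta_i/r_i\le160Lt_i$, and the same bound holds for $\hat\mu_i$. ∎

**Lemma 9.** *On $\mathcal G$, every $U_i$ is nondecreasing, and following the plan takes at most $k-\varepsilon/2$ servers.*

*Proof.* Only one layer of a component rises at a time, so

$$|\dot M_a|\le\big(7+7(7+\tfrac43)\big)\zeta z_a\le66\zeta z_a.$$

By (9), $|\dot\mu_i|\le66\zeta$ for $i\ge0$. Hence $|\dot{\hat\mu}_i|\le66\zeta$ for $i\ge1$.

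Let $u_i\ge0$ be the rate at which new debt is labeled $i$. By (12) and Lemma 7(2), $|\dot U_i-u_i-r_i|\le71\zeta r_i$. In particular,

$$0\le\dot U_i-u_i\le2r_i.\tag{13}$$

**Waste.** Let $g_i(v)$ be the least width at which $f_i$ equals $v$. It is convex, and $g_i(v)\le v$ for $v\le w_i$. Put

$$h_i(u)=\big(n_ig_i(u/n_i)-u\big)^+.$$

This function is convex and nondecreasing, with $h_i(0)=0$ and $h_i(\kappa_i(p))\le2^p\omega_i$. So its slope on $[0,\kappa_i(p)/2]$ is at most $2^{p+1}\omega_i/\kappa_i(p)$.

We have $u_i=\sum_a(\dot R_{a,p_a})^+\hat y_{a,i}/z_a$. Add these terms in increasing order of $a$. By (11), the partial sum after a nonzero term $a$ is at most $7\zeta\kappa_i(p_a)\le\kappa_i(p_a)/2$. Apply the slope bound to each term and use $\hat y_{a,i}\le y_{a,p_a,i}$. This gives

$$\sum_{i\ge1}h_i(u_i)\le\sum_{a,p}\varphi_{a,p}(\dot R_{a,p})^+.\tag{14}$$

By convexity and (13), the number of servers used by stage $i$ is at most

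$$3n_ig_i\Big(\frac{\dot U_i}{3n_i}\Big)\le2n_ig_i\Big(\frac{\dot U_i-u_i}{2n_i}\Big)+n_ig_i\Big(\frac{u_i}{n_i}\Big)\le\dot U_i+h_i(u_i).$$

**Total.** We have $\sum_{i\ge1}r_i\hat\mu_i=\sum_aM_a-\varepsilon\mu_0$ and $\sum_aB_a=\sum_i\tilde\xi_i-Y_0$. So the arrival fluctuations cancel:

$$\sum_{i\ge1}U_i=\text{const}+t\sum_{i\ge1}r_i+Y_0+\varepsilon\mu_0-R_0-\sum_{a,p}\varphi_{a,p}R_{a,p}.$$

Differentiate and add (14). The rising part of the last sum cancels the waste. By (9), its falling part contributes at most

$$\zeta\sum_{a,p}\varphi_{a,p}4^{-p}z_a\le8\zeta\varepsilon.$$

Using (12) for $R_0$, the total number of servers is at most

$$k-\varepsilon+\big(\tfrac13+66+4+8\big)\zeta\varepsilon\le k-\varepsilon/2.\qquad∎$$

**Lemma 10.** *On $\mathcal G$, RESERVE does not halt. At time $t$, stage $i$ holds at most $181q_i+\lambda_i\hat\mu_i(t)$ jobs.*

*Proof.* Put $\delta_i^\pm=\delta_i\pm20t_i$. By (10) and Lemma 8,

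$$136t_i+\hat\mu_i\le\delta_i^-\le\delta_i^+\le180t_i+\hat\mu_i\le\Delta_i/2.$$

Since $180t_{i^-}\le135t_i$ and $\hat\mu_{i^-}\le\hat\mu_i$, we also have $\delta_{i^-}^+\le\delta_i^-$.

By (G1), $|\xi_i(s)-\tilde\xi_i(t)|\le q_ix_i$ for $s\in[t-2\Delta_i,t]$. Since $20r_it_i\ge5q_ix_i$, it follows that

$$A_i(t-\delta_i^+)\le U_i(t)-4q_ix_i,\qquad A_i(t-\delta_i^-)\ge U_i(t)+4q_ix_i.\tag{15}$$

Suppose that the plan has been followed up to time $t$. Then stage $i$ has received $\max(U_i(t),0)$ service. No job overtakes an earlier unfinished job of its class: while they share a stage, the earlier job is served whenever the later one is, at the same speed.

We claim that *every job of the class that arrived by $t-\delta_i^+$ has finished or passed stage $i$.* Suppose that such a job has not. Whenever a later job was served in stage $i$, this job was served there at the same speed. So later jobs received at most $\lceil3n_i\rceil x_i\le3q_ix_i$ service in stage $i$. Hence

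$$U_i(t)\le A_i(t-\delta_i^+)+3q_ix_i,$$

which contradicts (15).

The claim has three consequences.

- **Information.** The scheduler knows $\xi_i$ up to time $t-\Delta_i/2$. So it can compute the plan some distance beyond $t$.
- **Jobs.** All jobs of the class that arrived by $t-\delta_i^-$ have finished or passed the preceding stage. If $U_i(t)\ge0$, then (15) shows that the jobs now in stage $i$ hold at least $4q_ix_i$ of stage-$i$ work. Each holds at most $x_i$, so more than $\lceil3n_i\rceil$ jobs remain available for a positive time.
- **Count.** Every job in stage $i$ arrived after $t-\delta_i^+$. By (G1), there are at most $\lambda_i\delta_i^++q_i\le181q_i+\lambda_i\hat\mu_i(t)$ of them.

Together with Lemma 9, the first two consequences rule out a first halting time. ∎

The last lemma is proved in Appendix B.

**Lemma 11.** *The jobs of one epoch spend an expected total time of at most $H$ in the cleanup queue.*

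*Proof of Theorem 5.* Fix a time in an epoch. On $\mathcal G$, Lemmas 8 and 10 bound the expected number of jobs in stages $1,\dots,d$ by $C\sum_iq_i$. Late stages hold at most $\ell$ jobs in expectation.

On $\mathcal G^c$, bound the number of jobs by the number of arrivals in the epoch, which is Poisson with mean $\lambda H\le e^L$. By Cauchy–Schwarz and Lemma 7(3), this contributes at most $C$.

By Lemma 11, the cleanup queue adds at most 1 to the time average. Lemma 6 completes the proof. ∎

## 6 Consequences

### 6.1 Jobs with Parallelizability Levels

Let $s_j(m)=\min(m,c_j)$ with $1\le c_j\le k$. Let $N_1$ be the optimum when every $c_j$ is replaced by $k$, that is, for a single server of speed $k$. The standard lower bounds say that $N^{\rm OPT}\ge\max(N_\infty,N_1)$.

**Theorem 12.** *Let $G=\log_2\frac2{1-\rho}$. Every system of Section 2 with these speedups satisfies*

$$N^{\rm OPT}\le C\Big(N_\infty+N_1+\sqrt{G\,N_\infty N_1}+\ell L^3\Big).$$

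*Proof.* Take $w_j=c_j$, $\omega_i=0$ and $n_i=Kr_i/w_i$, where $K\ge1$. Then $\beta_j=1$ and $\varepsilon=k(1-\rho)$.

The widths $w(\nu)$ of the single-server system also have $\beta_j=1$. So both systems have the same stages and the same term $p=0$ in (3). Call this term $I$. Theorem 2, applied to the single server, gives $I\le C(N_1+L^2)$.

Our design has $\kappa(x,p)\ge\min(2^p,K)\,\kappa(x,0)$. The terms with $p>G$ total at most $\sum_{p>G}k/(2^p\varepsilon)\le1$. Hence

$$\Psi\le KN_\infty+(2+2G/K)I+1.$$

Choose $K=1+\sqrt{GN_1/N_\infty}$, note that $G\le L$, and apply Theorem 1. ∎

The square-root term cannot be removed, even for two exponential classes.

**Theorem 13.** *Consider two classes with exponential sizes. Short jobs have $c_j=k$, mean size 1 and $\varrho_j=k-\sqrt k$. Long jobs have $c_j=1$, mean size $k$ and $\varrho_j=\sqrt k-\frac12$. As $k\to\infty$,*

$$N_\infty+N_1=\Theta(\sqrt k),\qquad N^{\rm OPT}=\Theta(\sqrt{k\log k}),$$

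$$N^{\rm SERPT}=\Omega(k),\qquad N^{\rm LPF}=\Omega(k^{3/2}).$$

*Proof.* Here $k(1-\rho)=\frac12$, and $L=O(\log k)$ with $\eta=1$. Clearly $N_\infty=\Theta(\sqrt k)$.

By the Pollaczek–Khinchine formula, the single server holds mean work $(2+o(1))k^{3/2}$. With priority to short jobs, it therefore holds $O(\sqrt k)$ long jobs and at most $\sqrt k$ short jobs. So $N_1=O(\sqrt k)$, and Theorem 12 gives the upper bound on $N^{\rm OPT}$.

For the lower bound, take the design from Theorem 2. It has $\beta_j=1$ and $\varepsilon=\frac12$. Stages have length $\ln2$ for short jobs and $k\ln2$ for long jobs. Let $n$ be the sum of $n_i$ over the long stages. For large $k$, (2) gives $n\ge\sqrt k/2$. For $x\in[1,2]$, it also gives $V(x)\ge k/2$, while $\kappa(x,p)\le2^p+n$. Keeping the terms with $2^p\le n$,

$$\Psi\ge n+\frac{k\log_2n}{8n}=\Omega(\sqrt{k\log k}).$$

Under SERPT, short jobs form an M/M/1 queue that occupies every server a fraction $1-k^{-1/2}$ of the time. Its busy periods stretch the service of a long job by a factor $\sqrt k$ in expectation. By Little's law, there are $\Omega(k)$ long jobs on average.

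Under LPF, long jobs form a lightly loaded M/M/$k$ queue with mean work $(1+o(1))k^{3/2}$. The total work is at least that of the single server. So short jobs, whose mean remaining size is 1, number $\Omega(k^{3/2})$ on average. ∎

The class proportions and sizes in this example vary with $k$, so it does not conflict with [5]. On the same example, RESERVE is within a constant factor of optimal by Theorem 1.

### 6.2 Known Job Sizes

Suppose that sizes are revealed on arrival, and that the largest possible size is at most $P$ times the smallest. Split each class according to $\lceil\log_2S\rceil$. Treat each subclass as a single stage whose length is the rescaled upper end of its size range.

Then (S1)–(S3) hold even for policies that see sizes. The proofs use no other property of the stages or of the scheduler's knowledge of sizes. So Theorem 1 also holds against the optimal size-aware policy, with $\ell$ replaced throughout by $\ell\lceil2+\log_2P\rceil$.

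## 7 Conclusion

For Poisson classes with concave speedups and a finite $(1+\eta)$-th size moment, the program (3) determines the optimal mean number of jobs up to a universal factor and an additive $O(\ell L^3)$. RESERVE attains this accuracy at every stable load. The program also gives a quantitative form of the trade-off identified in [5]. At each level of rarity, the work to be deferred in short stages is their variance divided by the capacity that longer stages and spare servers can absorb.

Two questions remain open. The first is whether a constant factor is possible with no additive term, which matters when only polylogarithmically many jobs per class are present. The second is whether a simple policy with small constants can match the guarantee without being told the arrival rates.

## References

1. R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk. *Statistical Inference under Order Restrictions.* Wiley, 1972.
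2. S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. *Annals of Applied Probability*, 2001.
3. B. Berg, J.-P. Dorsman and M. Harchol-Balter. Towards optimality in parallel scheduling. arXiv:1707.07097, 2017.
4. B. Berg, M. Harchol-Balter, B. Moseley, W. Wang and J. Whitehouse. Optimal resource allocation for elastic and inelastic jobs. *SPAA*, 2020.
5. B. Berg, B. Moseley, W. Wang and M. Harchol-Balter. Asymptotically optimal scheduling of multiple parallelizable job classes. arXiv:2404.00346, 2024.
6. R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.
7. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
8. P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.
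9. J. Edmonds. Scheduling in the dark. *Theoretical Computer Science*, 2000.
10. I. Grosof, Z. Scully and M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation*, 2018.
11. S. Im, B. Moseley, K. Pruhs and E. Torng. Competitively scheduling tasks with intermediate parallelizability. *ACM Transactions on Parallel Computing*, 2016.
12. Z. Li, B. Berg, A. Mukhopadhyay and M. Harchol-Balter. How to rent GPUs on a budget. arXiv:2406.15560, 2024.
13. Z. Li, M. Harchol-Balter and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.
14. S. P. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems*, 2005.
15. M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 2007.
16. Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.
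17. Z. Wang and I. Grosof. Novel lower bounds on M/G/k scheduling. arXiv:2502.08804, 2025.
18. R. Xie, Z. Scully, R. Righter and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

## Appendix A. Proof of Lemma 7

We use two standard facts [7, 8]. First, the compensated integral of $h$ against a Poisson measure has log moment generating function $\int(e^{\gamma h}-1-\gamma h)$, integrated against the intensity.

Second, let $M$ be a compensated compound Poisson process with jumps in $[0,1]$. Consider an interval containing $v$ jumps in expectation, with $M=0$ at its start. Bernstein's maximal inequality states that

$$\Pr(\sup|M|\ge y)\le2\exp\Big(-\frac{y^2}{2(v+y/3)}\Big).$$

**Part 1.** By (S2), two stages of one class that are $g$ steps apart satisfy

$$\lambda\mathbb E[S_iS_{i'}]\le\min(\lambda_i,\lambda_{i'})x_ix_{i'}\le2^{-g/2}\,\frac{\lambda_ix_i^2+\lambda_{i'}x_{i'}^2}{2}.$$

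Summing over pairs gives

$$\lambda\mathbb E[S_{\mathcal T_a}^2]\le6\sum_{i\in\mathcal T_a}\lambda_ix_i^2\le24V_a.$$

Put $b=\theta_a/8$. Then $S_{\mathcal T_a}\le3L\chi_a\le b$ and $24V_a/b\le\zeta z_a/2$.

Let $\Xi(s,t)$ be the increment of $\sum_{i\in\mathcal T_a}\tilde\xi_i$ over $[s,t]$. It is a compensated Poisson integral. An arrival at time $u$ contributes $h=\sum_{i\in\mathcal T_a}S_iK_i(u)$, for deterministic functions $K_i$ with $0\le K_i\le1$ and $\int K_i\le t-s$. So $h\le b$ and

$$\lambda\int\mathbb E[h^2]\,du\le24V_a(t-s).$$

Since $e^y-1-y\le y^2$ for $|y|\le1$,

$$\mathbb E\,e^{\pm\Xi(s,t)/b}\le\exp\Big(\frac{\zeta z_a(t-s)}{2b}\Big).$$

Let $s\le t$ be the last reset time with $X_a(s)\le0$. It exists because $X_a(0)=0$. Reset times are $b/(\zeta z_a)$ apart, and every later reset chooses a positive slope. Therefore

$$X_a(t)\le\Xi(s,t)-\zeta z_a(t-s)+2b.$$

Chernoff's bound and a union bound over reset times give

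$$\Pr(X_a(t)>yb)\le\frac{e^{2-y}}{1-e^{-1/2}}\le3e^{2-y}.$$

The lower tail is handled in the same way, using the last reset time with $X_a(s)\ge0$. Since $\theta_{a+1}\le\theta_a$,

$$\Pr(|B_a(t)|>y\theta_a)\le12e^{2-4y}\le90e^{-4y}.$$

**Part 2.** Under (G1), inequality (10) gives $|\dot{\tilde\xi}_i|\le q_ix_i/\Delta_i\le r_i/400=\zeta r_i/2$. For $a<\bar a$,

$$B_a=\sum_{i\in\mathcal T_a\setminus\mathcal T_{a+1}}\tilde\xi_i-Y_a+Y_{a+1}.$$

The stages in this sum have $\sigma_i<6z_a$, so their total load is at most $6z_a$. Hence $|\dot B_a|\le(3+1+2)\zeta z_a$. For $a=\bar a$, the total load is at most $12z_a$, so $|\dot B_a|\le(6+1)\zeta z_a$.

**Part 3.** Consider the intervals of length $4\Delta_i$ that start at multiples of $2\Delta_i$ in $[0,H]$. There are at most $2e^L$ of them. Each contains at most $6400Lq_i$ arrivals with $S_i>0$ in expectation.

Apply Bernstein's inequality with $y=q_i/2$, both to $\xi_i/x_i$ and to the centered count of these arrivals. Since $q_i\ge2\cdot10^6L^2$, each failure has probability at most $2e^{-30L}$. There are $d\le3Le^L$ stages, so (G1) fails with probability at most $e^{-21L}$.

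For $a\ge1$, the stages in $\mathcal T_a$ have load at least $\sigma_d-3z_a\ge3z_a$. Their load is also at most $\chi_a\sum_i\lambda_i\le2\lambda\chi_a$. Hence $\theta_a\ge z_a/\lambda$.

Under (G1), $B_a$ therefore moves by at most $\theta_a$ in time $1/\lambda$. Apply Part 1 with $y=9L$ at the at most $2e^L$ multiples of $1/\lambda$, for each of the at most $L$ values of $a$. The probability that (G1) holds and (G2) fails is at most $180Le^{-35L}\le e^{-21L}$. Adding the two bounds proves Part 3. ∎

## Appendix B. Proof of Lemma 11

Let $K$ be the number of jobs in an epoch's batch, and let $W$ be their unfinished work in the original units. The pairs $(K,W)$ are i.i.d. across epochs. Put $\varepsilon_0=(1-\rho)/2$. Since $\varepsilon_0\le1$, the cleanup queue works at speed $\varepsilon_0$.

**The batch is small.** On $\mathcal G$, Lemmas 8 and 10 bound $K$ by $341L\sum_iq_i$ plus the number of arrivals that reach a late stage. That number is Poisson with mean at most $\ell$. On $\mathcal G^c$, $K$ is at most the number of arrivals, which is Poisson with mean $e^{\eta L}$.

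A Poisson variable with mean $v$ has $m$-norm at most $C(v+m)$. Using Cauchy–Schwarz on $\mathcal G^c$, Lemmas 6 and 7(3), and $\Psi\le4\Gamma$, we obtain

$$\|K\|_{4/\eta}\le CL(\Gamma+\ell L^3)+C(\ell+1/\eta)+C(e^{\eta L}+1/\eta)e^{-20L\eta/8}\le C\Gamma L^4.$$

Let $S_{\max}$ be the largest size in the epoch. By (1),

$$\|S_{\max}\|_{1+\eta}\le(\lambda H)^{1/(1+\eta)}\|S\|_{1+\eta}\le H\Gamma^{1-C_0/2}.$$

We have $W\le KS_{\max}$ and $L\le C_0\Gamma^3$. Hölder's inequality gives

$$\mathbb E[W]\le\mathbb E[KW]\le\|K\|_{4/\eta}^2\,\|S_{\max}\|_{1+\eta}\le C\,C_0^8\,\Gamma^{27-C_0/2}H.$$

Since $\Gamma\ge2$, we can fix a universal $C_0$ for which the right side is at most $H/(2\Gamma)\le\varepsilon_0H/2$.

**The batch clears quickly.** Let $\tau$ be the time needed to clear the batch, and put $\tau'=\min(\tau,t)$. Let $W_1,W_2,\dots$ be the work in the following batches. Then

$$\varepsilon_0\tau'\le W+\sum_{h\ge1}W_h\,\mathbf 1\{hH<\tau'\}.$$

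The event $\{hH<\tau'\}$ is determined before batch $h$ arrives. Hence

$$\varepsilon_0\,\mathbb E[\tau'\mid K,W]\le W+\frac{\mathbb E[W]}H\,\mathbb E[\tau'\mid K,W].$$

Rearranging and letting $t\to\infty$ gives $\mathbb E[\tau\mid K,W]\le2W/\varepsilon_0$. The expected total time that the batch's jobs spend in the cleanup queue is therefore at most

$$\mathbb E[K\tau]\le2\,\mathbb E[KW]/\varepsilon_0\le H.\qquad∎$$
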